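# Price Wars with Long Jumps between Two Far-Sighted Mobile Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mobile network operators (MNOs) undercut each other for a while and then raise their prices abruptly. Yu and Kim derived this *price war with long jumps* from myopic best responses and attributed it to short-sightedness. We show that it can survive any degree of foresight. Two MNOs alternately choose prices from a sufficiently fine list, with equal prices excluded, and discount revenue by a factor $\delta<1$. For equal capacities and single-peaked monopoly revenue, we find the exact threshold of $\delta$ below which every symmetric monotone Markov perfect equilibrium is a perpetual price war. Such equilibria always exist. With uniformly distributed users, the threshold equals the normalized capacity $k$, so for $k\ge1$ these equilibria cycle at every discount factor. One of them remains an equilibrium when equal prices are permitted and share the users. For $k\ge1+\sqrt5$, each of its cycles is a long jump followed by a long run of undercuts. Finally, for any positive bounded user density and sufficiently large, possibly unequal, capacities, every Markov perfect equilibrium without equal prices is a price war with long jumps.

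**Index Terms**—Network economics, game theory, price dynamics, Edgeworth cycles, Markov perfect equilibrium, regulation.

## I. Introduction

### A. Price Stability for Operators, Users, and the Regulator

In a mobile communication market, price and quality of service (QoS) are tied together by congestion. The cheaper mobile network operator (MNO) attracts users until its QoS deteriorates, and the more demanding users then turn to its competitor. Each MNO therefore has two ways to earn revenue. It can undercut its competitor, or it can charge a high price to the users whom the competitor fails to satisfy.

The tension between these strategies can make prices oscillate, and a regulator who wants stable prices needs to know why. If the oscillation comes from poor planning, it should disappear once the MNOs anticipate each other's reactions. If it is equilibrium behavior, better planning will not remove it.

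### B. Price Competition and Short-Sightedness

Yu and Kim [1] documented oscillating subsidies in South Korea and explained them by a congested duopoly. Their MNOs take turns maximizing current revenue. With uniform users and equal capacities $k$, the price falls step by step from $1/2$ to $1/(k+2)$ and then jumps. They ascribe this cycle to myopia. They also suggest that far-sighted MNOs would settle at the prices $1/(k+2)$ and $(k+1)/(k+2)$, which their regulation produces.

We examine this suggestion by letting each MNO maximize its discounted revenue over an infinite horizon, with correct expectations about every future move.

### C. Related Work

The user model of [1] goes back to Walrand [2]. The idea that limited capacity makes duopoly prices oscillate is due to Edgeworth [3]. In [4], the authors give it a foundation for sellers who seek myopic improvements.

The closest work is that of Maskin and Tirole [5], whose timing and equilibrium concept we use. For patient firms without capacity limits, they construct Markov perfect equilibria with price cycles. These coexist with equilibria in which both firms keep one common price. They also show that equilibrium profit is bounded away from the competitive level, and our proof of Proposition 3 builds on that idea.

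In [6], Eckert divides demand unequally at equal prices and finds that very unequal shares can destroy the common-price equilibria. That mechanism is present here, because we follow [1] in excluding equal prices. Congestion, however, creates another way to settle: two *different* constant prices, each serving its own segment of users. The main task is to decide when this can happen.

In [7], Wallner studies a finite horizon without capacity limits. In [8], Noel finds cycles with capacity constraints by numerical computation. We know of no earlier proof that capacity-limited duopolists cycle at every discount factor, and of no exact threshold for their stability.

### D. Main Contribution of This Paper

Our results concern Markov perfect equilibria (MPE) of two MNOs with given capacities. The price list must be sufficiently fine, and the required fineness depends on the discount factor $\delta$. Equal prices are excluded unless stated otherwise.

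- *Exact threshold for stability*: For identical MNOs with single-peaked monopoly revenue, symmetric monotone MPE exist. Below an explicit threshold $\delta^*$, all of them are price wars with long jumps. From $\delta^*$ on, one of them has constant prices, provided that the list contains two specified prices (Proposition 1). For uniform users, $\delta^*=k$. In Edgeworth's duopoly with efficient rationing and strictly concave revenue, $\delta^*=\infty$ whenever the market-clearing price is not a one-shot equilibrium.
- *Description of the price dynamics*: For uniform users and equal capacities, one of these equilibria survives when equal prices are permitted and share the users. If $\delta<k(k+1)/(3k+4)$, its cycles are sawtooth-shaped and cover the whole myopic price range, up to a vanishing error (Proposition 2).
- *Inevitability for large networks*: For any positive bounded user density and sufficiently large capacities, every MPE is a price war with long jumps, at every $\delta<1$. Neither symmetry nor monotonicity is needed (Proposition 3).

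Section II presents the market, and Section III the dynamic game. Section IV proves the three propositions. Section V discusses regulation, and Section VI concludes.

## II. System Model

There are two MNOs with capacities $k_1,k_2>0$ and a unit mass of users. We write $i$ for one MNO and $j$ for the other. The user type $\alpha\in[0,1]$ has distribution function $F$, whose density is positive and at most $\bar f$ on $(0,1)$. An MNO $i$ that carries $d$ users has QoS $1-d/k_i$. A user joins the cheapest MNO whose price is at most $\alpha$ and whose QoS is at least $\alpha$.

If the lowest type joining MNO $i$ is $x$, its demand $d_i(x)$ and QoS $h_i(x)$ are determined by
$$d_i(x)=F(h_i(x))-F(x),\qquad h_i(x)=1-d_i(x)/k_i. \tag{1}$$
The function $d_i$ is continuous and strictly decreasing, and $x<h_i(x)<1$ for $x<1$. At price $p$ against price $q$, the revenue of MNO $i$ is
$$\pi_i(p,q)=\begin{cases}L_i(p)=p\,d_i(p), & p<q,\\ H_i(p,q)=p\,d_i(\max\{p,h_j(q)\}), & p>q.\end{cases}$$
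We define $H_i(p,p)$ by continuity. These functions have two properties.

- **(P1)** They are continuous, $0\le H_i(p,q)\le L_i(p)$, $L_i(0)=L_i(1)=0$, and $H_i$ is nonincreasing in $q$.
- **(P2)** The number $\mu_i=\max_pH_i(p,p)$ is positive, and $H_i(p,p)<L_i(p)$ whenever $L_i(p)\ge\mu_i$.

For identical MNOs we drop the index. In Proposition 1 we also assume the following.

- **(P3)** $L$ increases strictly up to a price $p^m$ and decreases strictly afterwards.

The *uniform market* has $F(\alpha)=\alpha$ and $k_1=k_2=k$. Put $s=1/(k+1)$ and divide revenues by $k/(k+1)$. Then $h(q)=1-s(1-q)$, $L(p)=p(1-p)$, and
$$H(p,q)=p\min\{1-p,\ s(1-q)\}=L(p)-p\,(h(q)-p)^+. \tag{2}$$

## III. Far-Sighted Operator's Optimization Problem

Prices belong to a finite *price list* in $[0,1]$ that contains $0$ and $1$ and has gaps of at most $\varepsilon$. We write $p^-$ and $p^+$ for the neighbors of $p$ in the list. The symbol $o(1)$ denotes a term that vanishes as $\varepsilon\to0$, with the market and the discount factor fixed.

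The MNOs move in alternate periods. The mover sees the competitor's price $q$ and posts any $p\ne q$, possibly its own previous price. It *undercuts* if $p<q$ and *yields* if $p>q$. Both MNOs then collect revenue. The discount factor is $\delta\in(0,1)$, and we put $\beta=\delta^2$.

A Markov strategy $\sigma_i$ assigns a distribution of responses to each $q$. By a *response* we always mean one with positive probability. A pair of strategies is an MPE if every response attains the maximum in
$$V_i(q)=\max_{p\ne q}\{\pi_i(p,q)+\delta W_i(p)\},\qquad W_i(p)=\mathbb E_{r\sim\sigma_j(p)}[\pi_i(p,r)+\delta V_i(r)].$$
Here $V_i$ is the value of MNO $i$ when it moves, and $W_i$ is its value when the competitor moves. An MPE exists because this is a finite discounted stochastic game [9]. We also use
$$A_i(p)=L_i(p)+\delta W_i(p).$$
An undercut to $p$ is worth exactly $A_i(p)$, and a yield to $p$ is worth at most $A_i(p)$.

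A strategy is *monotone* if, whenever it may undercut $q$ to $r$, all its responses to any $q'>q$ lie in $[r,q')$. The myopic strategy of [1] is monotone.

The *market price* is the lower of the two current prices. An MPE is a **price war with long jumps of size $c$** if, from every initial state and with probability one, both of the following happen infinitely often:

- the identity of the cheaper MNO changes;
- the market price rises by at least $c$ in a single period.

The size $c$ in our results does not depend on the price list. Thus a mere fluctuation between neighboring prices does not qualify.

## IV. Bertrand Stage: Far-Sighted Price Competition

### A. Properties of Equilibria

The first three lemmas use only (P1) and allow unequal MNOs.

**Lemma 1**: *In every MPE:*

*(a) $V_i(q)\ge A_i(p)$ for $p<q$. If MNO $i$ may yield at $q$, then $V_i(q')\ge V_i(q)$ for $q'<q$.*

*(b) $(1-\delta)W_i(p)\ge\mathbb E_{r\sim\sigma_j(p)}\pi_i(p,r)$. In particular, if the competitor surely yields at $p$, then $W_i(p)$ and $A_i(p)$ are at least $L_i(p)/(1-\delta)$.*

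*(c) $(1-\delta)V_i(q)\ge\mu_i-o(1)$ for all $q$.*

**Proof**: The first claim of (a) is immediate. For the second, the same yield is available at $q'$, and by (P1) it pays at least as much there. For (b), MNO $i$ can keep the price $p$ forever, and the competitor then always responds according to $\sigma_j(p)$. For (c), it can keep forever a price $p\ne q$ near a maximizer of $H_i(p,p)$. This earns at least $H_i(p,p)$ in every period. ∎

An MPE defines a finite Markov chain whose state consists of the mover and the price it faces. With probability one, play enters a recurrent class and makes every possible finite sequence of moves in that class infinitely often. Hence it suffices to study recurrent classes.

A *trough* of a class is a state with the lowest price. The mover surely yields there. The *jump size* $\lambda$ of the class is the largest possible one-period rise of the market price in it.

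**Lemma 2**: *Consider a sequence of MPE and recurrent classes with $\varepsilon\to0$ and $\lambda\to0$. Fix a trough of each class, with price $z_\varepsilon$. There are subsets $S$ of the classes, containing these troughs, and integers $N\to\infty$ such that, for $N$ periods from any state of $S$:*

- *the market price is $z_\varepsilon+o(1)$;*
- *every price is at most $t_\varepsilon+o(1)$, where $t_\varepsilon$ is the highest price in $S$;*
- *the value $V_i$ of any state reached is at most $o(1)$ above the maximum of $V_i$ over the states of $S$ where $i$ moves.*

**Proof**: Let $S_n$ consist of the states reachable from the trough in at most $n$ moves. The highest price in $S_n$ and the two maximal values over $S_n$ are bounded and nondecreasing in $n$. Choose integers $K\to\infty$ with $4^K\lambda\to0$. For some $N\in\{2^K,2^{K+1},\dots,2^{2K-1}\}$, the three quantities increase by a total of $O(1/K)$ between $n=N$ and $n=2N$. Take $S=S_N$. During the first $2N$ periods from the trough, the market price lies in $[z_\varepsilon,z_\varepsilon+2N\lambda]$. All three claims follow. ∎

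Since $\delta^N\to0$, the periods after these $N$ contribute $o(1)$ to any value.

**Lemma 3**: *If MNO $i$ is always the cheaper one in a recurrent class, then $L_i$ has the same value at all market prices of the class.*

**Proof**: The competitor surely yields at each of these prices. Let $x$ maximize $L_i$ among them. Lemma 1(b) gives $W_i(x)\ge L_i(x)/(1-\delta)$, while no later revenue of MNO $i$ exceeds $L_i(x)$. So all its later revenues equal $L_i(x)$. Every market price of the class occurs later with positive probability. ∎

**Lemma 4**: *Identical MNOs have a symmetric monotone MPE. This remains true if a yield from $q$ must be at least $\underline y(q)$, for a nondecreasing function $\underline y\le1$.*

**Proof**: Pay the mover a bonus $\xi q(1+p)$, with $\xi>0$, whenever it undercuts $q$ to $p$. Against a fixed strategy $\sigma$, an MNO faces a finite discounted decision problem whose action values are continuous in $\sigma$ and $\xi$. The strategies supported on optimal actions form a nonempty convex set, and this correspondence has a closed graph. Kakutani's theorem gives a symmetric MPE.

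Suppose that $r<q$ is optimal at $q$, and that $p$ is optimal at $q'>q$.

- *If $p<r$*: The advantage of $r$ over $p$ is larger at $q'$ than at $q$ by $\xi(q'-q)(r-p)>0$, a contradiction.
- *If $p>q'$*: The move $p$ is permitted at $q$ and pays at least as much there, while $r$ pays strictly more at $q'$ than at $q$. This is again a contradiction.

So the MPE is monotone. A limit point as $\xi\to0$ is an MPE without the bonus. Its responses are also responses of the nearby equilibria, so it is monotone too. ∎

With $\xi=0$, the same comparison shows that monotonicity can fail only through indifference. Thus every MPE with unique best responses is monotone.

### B. Price War with Long Jumps

Consider identical MNOs satisfying (P1)–(P3). The function $\hat H(q)=\max_{p\ge q}H(p,q)$ is continuous and nonincreasing, with $\hat H(0)\ge\mu>L(0)$ and $\hat H(p^m)<L(p^m)$. Hence there is a unique $a\in(0,p^m)$ with
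$$L(a)=\hat H(a).$$
This is the highest price below $p^m$ that a myopic competitor does not gain by undercutting.

Let $b$ maximize $H(\cdot,a)$ on $[a,1]$. We have $H(p,p)\le L(a)$ both for $p\le a$ and for $p\ge a$. So $L(a)\ge\mu$, and (P2) gives $b>a$. Define
$$\delta^*=\sup_{p:\,L(p)>L(a)}\frac{L(p)-L(a)}{L(a)-H(p,a)}, \tag{3}$$
where a zero denominator gives $+\infty$. The numerator is the gain from raising the price $a$ to $p$. The denominator is the loss in the next period if the competitor answers with $a$.

**Proposition 1**: *Consider identical MNOs satisfying (P1)–(P3).*

*(i) If $\delta\ge\delta^*$, every price list containing $a$ and $b$ has a symmetric monotone MPE whose prices are constant at $a$ and $b$ from the second move on.*

*(ii) If $\delta<\delta^*$, there is $c>0$ such that, on every sufficiently fine price list, every symmetric monotone MPE is a price war with long jumps of size $c$.*

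**Proof**: (i) Since $\delta^*$ is finite, $L(b)=H(b,a)=L(a)$. Let both MNOs answer every $q\le a$ with $b$, and every $q>a$ with $a$. The mover then earns $L(a)$ in each period, so $V$ is constant. A deviation to $p\le a$ earns at most $(1+\delta)L(p)$ over two periods. A deviation to $p>a$ earns at most $L(p)+\delta H(p,a)$. Both amounts are at most $(1+\delta)L(a)$, the second by (3). Hence this monotone strategy gives an MPE.

(ii) Suppose first that there is a sequence of symmetric monotone MPE and recurrent classes with $\varepsilon\to0$ and $\lambda\to0$. Apply Lemma 2 and pass to a subsequence with $z_\varepsilon\to z$ and $t_\varepsilon\to t$. A deviation to a real price $p$ will mean a deviation to listed prices converging to $p$.

*Step 1: A lower bound on all values.* The mover surely yields at $z_\varepsilon$, and by monotonicity at every lower price. Thus $A(p)\ge L(p)/(1-\delta)$ for $p\le z_\varepsilon$. Lemma 1(a), applied separately to $q\ge z_\varepsilon$ and to $q<z_\varepsilon$, gives
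$$(1-\delta)V(q)\ge\max_{p\le z}L(p)-o(1)\quad\text{for all }q. \tag{4}$$

*Step 2: Responses to intermediate prices.* Suppose $t>z$. Every response to $t_\varepsilon$ is an undercut to $z+o(1)$, by Lemma 2. By monotonicity, every response $r$ to $p\in(z,t)$ is either a yield or at most $z+o(1)$. In both cases,
$$\pi(p,r)\ge H(p,z)-o(1). \tag{5}$$

*Step 3: The dearer MNO earns no more than the cheaper one.* Put
$$u=\max\Big\{L(z),\ \max_{z\le p\le t}H(p,z)\Big\}.$$
During the periods covered by Lemma 2, every revenue is at most $u+o(1)$. We claim that $u=L(z)$. This is clear if $t=z$. If $t>z$, then for $p\in(z,t)$, Lemma 1 and (5) give, up to $o(1)$,
$$L(z)+\frac{\delta u}{1-\delta}\ \ge\ V(t_\varepsilon)\ \ge\ A(p)\ \ge\ \frac{H(p,z)}{1-\delta}.$$
If $u>L(z)$, the supremum of the right side is $u/(1-\delta)$, which exceeds the left side. This proves the claim. Consequently,
$$(1-\delta)V\le L(z)+o(1)\quad\text{on }S. \tag{6}$$

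*Step 4: The position of the trough.* By (4) and (6), $z\le p^m$, and the value at the trough tends to $L(z)/(1-\delta)$. Let $y\in[z,t]$ be a limit point of responses at the trough. No revenue exceeds $L(z)$ in the limit, so the first one must equal it:
$$H(y,z)=L(z).$$
Hence $\hat H(z)\ge L(z)$, which means $z\le a$. Lemma 1(c) and (6) give $L(z)\ge\mu$. By (P2), $y>z$, and therefore $t>z$.

*Step 5: A profitable price rise.* Use $V(t_\varepsilon)\ge A(p)$ again, now with (4), (5) and (6). By continuity,
$$L(p)+\delta H(p,z)\le(1+\delta)L(z)\quad\text{for }p\in[z,t]. \tag{7}$$
At $p=y$ this gives $L(y)\le L(z)\le L(a)$, so $y>p^m$. Every $p$ with $L(p)>L(a)$ therefore lies in $(a,y)\subset[z,t]$. For these prices, (7) and (P1) give
$$L(p)+\delta H(p,a)\le(1+\delta)L(a).$$
This says that $\delta\ge\delta^*$, a contradiction.

We have shown that, for some $c>0$, every recurrent class has $\lambda\ge c$ on all sufficiently fine lists. Suppose finally that one MNO is always cheaper in such a class. By Lemma 3, there are market prices $x$ and $x'\ge x+c$ with $L(x)=L(x')$, and the cheaper MNO's value is $L(x')/(1-\delta)$. A listed price $p\in(x,x')$ has $L(p)>L(x')$ by (P3). By monotonicity, the competitor surely yields at $p$. Lemma 1(b) then shows that posting $p$ is better than posting $x'$, a contradiction. ∎

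We now evaluate the threshold in two markets. The second is Edgeworth's duopoly with efficient rationing. There, demand $D$ is continuous and strictly decreasing, $D(1)=0$, $pD(p)$ is strictly concave, and
$$L(p)=p\min\{k,D(p)\},\qquad H(p,q)=p\min\{k,(D(p)-k)^+\}.$$
Its market-clearing price $p_c$ is the lowest price with $D(p_c)\le2k$. This price fails to be a one-shot equilibrium when $\mu>L(p_c)$.

**Corollary 1**: *In the uniform market, $a=1/(k+2)$, $b=(k+1)/(k+2)$, and*
$$\delta^*=k.$$
*In Edgeworth's duopoly with $\mu>L(p_c)$, we have $\delta^*=\infty$. Thus Proposition 1(ii) applies at every discount factor in the latter market, and in the former if $k\ge1$.*

**Proof**: In the uniform market, the stated prices satisfy $b=h(a)=1-a$, so $\hat H(a)=L(b)=L(a)$. For $p\in(a,b)$,
$$L(p)-L(a)=(p-a)(b-p),\qquad L(a)-H(p,a)=a(b-p).$$
Hence $\delta^*=(b-a)/a=k$.

In Edgeworth's duopoly, (P1) and (P3) are immediate. If $L(p)\ge\mu$, then $p_c<p<1$, so $H(p,p)<L(p)$. This is (P2). A maximizer $p$ of $H$ satisfies $L(p)>\mu\ge L(a)$. So $p>a$ and $H(p,a)=\mu=L(a)$, which gives a zero denominator in (3). ∎

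The constant prices of Proposition 1(i) in the uniform market are exactly the regulated prices of [1].

### C. Uniform User Type Case

In the uniform market we can describe the cycle and also permit equal prices. We first restrict the game by requiring a yield from $q$ to be at least $h(q)/2$. Fix a symmetric monotone MPE of this restricted game, which exists by Lemma 4. We will show that the restriction does not bind.

Let $\tau$ be the highest price at which the mover may yield. The mover surely yields below $\tau$ and surely undercuts above $\tau$. As in Lemma 1(a), $V$ is nonincreasing on $[0,\tau]$. Above $\tau$, the value $V(q)=\max_{p<q}A(p)$ is nondecreasing. Put
$$\bar A=\max_pA(p),\qquad \Delta=\max_q\,[A(q)-V(q)]\ge0.$$
Since $V\le\bar A$,
$$A(p)\le(1+\delta)L(p)+\beta\bar A\quad\text{for all }p. \tag{8}$$
Every response $r$ to a price $q$ has $A(r)\ge V(q)$, so
$$V(r)\ge V(q)-\Delta. \tag{9}$$

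**Lemma 5**: *We have $\Delta\le4\varepsilon/(1-\beta)$, and $V(q)\ge\beta(\bar A-\Delta)$ for all $q$. Moreover, if a yield goes to $y$, then $A$ has a maximizer in $[0,y]$ and $V(y)\ge\bar A-\Delta$.*

**Proof**: The loss $p(h(q)-p)^+$ in (2) is nonincreasing for $p\ge h(q)/2$. So an optimal yield $y$ has $A(y)\ge A(p)$ for all $p>y$. This proves the last sentence of the lemma, and it gives
$$A(p)\ge(1+\delta)L(p)+\beta(\bar A-\Delta)\quad\text{for }p<\tau. \tag{10}$$
By (8), $A(1)<\bar A$, so $V(1)=\bar A$. A yield to $1$ is permitted at every other price, and (9) gives $V(q)\ge\beta(\bar A-\Delta)$.

It remains to bound $A(q)-V(q)$.

- *If $q<\tau$*: We have $A(q)\le V(\tau)\le V(q)$.
- *If $q\in\{\tau,\tau^+\}$*: For $\tau>0$, combine $V(q)\ge A(\tau^-)$ with (8) and (10). For $\tau=0$, combine $V(q)\ge\beta(\bar A-\Delta)$ with (8). Either way, $A(q)-V(q)\le4\varepsilon+\beta\Delta$.
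- *If $q>\tau^+$*: Let $r$ and $r'$ be any responses to $q^-$ and $q$. Monotonicity gives $r\le r'\le q^-$. If $r'\le\tau$, then $V(r')\le V(r)$. Otherwise $V(r')\le V(q^-)\le V(r)+\Delta$. Also $H(q,r')\le H(q^-,r)+\varepsilon$. Hence $A(q)\le A(q^-)+2\varepsilon+\beta\Delta$, where $A(q^-)\le V(q)$.

Thus $\Delta\le4\varepsilon+\beta\Delta$. ∎

We say that equal prices *share the users* if each MNO earns at most $\theta L(p)$ at a common price $p$, for a fixed $\theta<1$. When the users split evenly between the two networks, $\theta=(k+1)/(2k+1)$.

**Lemma 6**: *On sufficiently fine lists, the restricted MPE is an MPE of the unrestricted game. It remains one if equal prices are permitted and share the users.*

**Proof**: It suffices to check single deviations. We first dispose of very low prices.

Lemma 5 gives $A(p)\ge L(p)+\beta^2(\bar A-\Delta)$. Taking $p$ near $1/2$, we get $(1-\beta)\bar A\ge1/8-o(1)$. By (8), every maximizer of $A$ has $L\ge1/16-o(1)$, so it lies below $0.94$. Hence $V(q)=\bar A$ for $q>0.94$.

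At $q\le0.94$, a yield to a price in $[0.95,0.96]$ earns at least $0.038s$ immediately. By (9), for small $\varepsilon$,
$$V(q)\ge s/30+\beta\bar A.$$
In view of (8), no move from such a $q$ to a price $p\le s/60$ is profitable.

Now consider a forbidden yield, with $q<p<h(q)/2$ and $p>s/60$. Its loss in (2) is at least $\kappa=s(1-s)/120$, so it is worth at most $V(p)+\Delta-\kappa$.

- *If $V(p)\le V(q)+\Delta$*: The deviation is unprofitable once $2\Delta<\kappa$.
- *If $V(p)>V(q)+\Delta$*: Then $p>\tau$. Each response $r$ to $p$ has $A(r)=V(p)>V(q)+\Delta$, which forces $r>q$. It also has $V(r)\le V(p)$: this is clear for $r>\tau$, and for $r\le\tau$ we have $V(r)\le V(q)$. So the deviation is worth at most
$$(1+\delta)s(1-q)\,h(q)/2+\beta V(p).$$
Let $y$ be the highest listed price not exceeding $h(q)$. Then $y>p$ and $V(y)\ge V(p)$. By (9), the permitted yield to $y$ is worth at least
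$$s(1-q)(h(q)-\varepsilon)+\beta(V(p)-\Delta).$$
This is larger for small $\varepsilon$, because $\delta<1$, $q<1/2$ and $h(q)\ge1-s$.

Finally, matching $q$ is worth at most $A(q)-(1-\theta)L(q)$. The case $q\le s/60$ was treated above, and $V(q)=\bar A$ for $q>0.94$. Between these prices, $(1-\theta)L(q)>\Delta$ for small $\varepsilon$. So matching is never profitable. ∎

**Proposition 2**: *In the uniform market, for every $k>0$ and $\delta<1$, every sufficiently fine price list has a symmetric monotone MPE with the following properties.*

*(i) It remains an MPE if equal prices are permitted and share the users, for a given $\theta<1$. If $\delta<k$, it is a price war with long jumps.*

*(ii) For every $q$,*
$$(1-\delta)V(q)\ge\frac{\delta^2(1+\delta s)}{4(1+\delta)}-o(1).$$

*(iii) Suppose that $\delta<k(k+1)/(3k+4)$, which holds for every $\delta<1$ if $k\ge1+\sqrt5$. Then every yield occurs at a market price of at most $1/(k+2)+o(1)$. It is followed by at least $c/\varepsilon$ consecutive undercuts, the first of which is to a price of at least $1/2-o(1)$. Here $c>0$ depends only on $k$ and $\delta$.*

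**Proof**: Part (i) follows from Lemma 6, Proposition 1 and Corollary 1.

Next we show that $\tau\le a+o(1)$. We may assume $\tau>0$. Put $x=\min\{\tau,1/2\}$, and let $y$ be a yield at $\tau$. By (10), both $V(\tau)$ and $V(y)$ are at least
$$(1+\delta)L(x)+\beta\bar A-o(1).$$
By (8), each response $r$ to $y$ has $L(r)\ge L(x)-o(1)$, so $r\ge x-o(1)$. Evaluating the yield gives
$$V(\tau)\le(1+\delta)H(y,x)+\beta\bar A+o(1).$$
Hence $L(x)\le\hat H(x)+o(1)$. Since $a<1/2$, this proves $\tau\le a+o(1)$.

A listed price $p$ near $1/2$ is therefore surely undercut. Each response $r$ has $H(p,r)\ge sL(p)$ and, by (9), $V(r)\ge A(p)-2\Delta$. It follows that
$$(1-\beta)\bar A\ge(1-\beta)A(p)\ge(1+\delta s)/4-o(1). \tag{11}$$
Together with Lemma 5, this proves (ii).

The hypothesis of (iii) is equivalent to
$$\gamma=(1+\delta s)/4-(1+\delta)L(a)>0.$$
By (8) and (11), $A(p)<\bar A-\gamma/2$ for all $p\le\tau$ when $\varepsilon$ is small. By Lemma 5, every yield then goes to a price $p_0>\tau$ with $V(p_0)\ge\bar A-\Delta$. Let $p_1,p_2,\dots$ be the subsequent prices. By (9),
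$$A(p_n)\ge V(p_{n-1})\ge\bar A-n\Delta.$$
So $p_n>\tau$ as long as $n\le\gamma(1-\beta)/(8\varepsilon)$, and all these moves are undercuts.

It remains to locate $p_1$. Starting from it, follow the lowest response at each price for $\lfloor\varepsilon^{-1/2}\rfloor$ moves. All these moves are undercuts, so one of them has length $o(1)$. At the price $p\le p_1$ from which it starts, every response is $p-o(1)$. Therefore
$$\bar A-o(1)\le A(p)\le(1+\delta s)L(p)+\beta\bar A+o(1).$$
By (11), $L(p)\ge1/4-o(1)$. Thus $p_1\ge p=1/2+o(1)$. ∎

On a finite list, undercutting must end in another yield. So the pattern in (iii) repeats forever, and each cycle covers the myopic range $[1/(k+2),1/2]$ up to a vanishing error.

### D. General Equilibria and Unequal Capacity Case

We return to the market (1) and drop (P3), symmetry and monotonicity. Let
$$\Pi(p)=p(1-F(p)),\qquad \Pi^*=\max_p\Pi(p).$$
The idea of the next proof is that a Markov competitor cannot punish an MNO for long. A price rise is therefore profitable whenever current revenues are small, and stable prices make them small when capacities are large.

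**Proposition 3**: *Suppose that $k_1,k_2\ge10\bar f/\Pi^*$. For every $\delta<1$ there is $c>0$ such that, on every sufficiently fine price list and with equal prices excluded, every MPE is a price war with long jumps of size $c$.*

**Proof**: Put $\eta=\bar f/\min\{k_1,k_2\}\le\Pi^*/10$. By (1),
$$1-F(x)-d_i(x)=1-F(h_i(x))\le\eta\,d_i(x).$$
Hence
$$\frac{\Pi(p)}{1+\eta}\le L_i(p)\le\Pi(p),\qquad H_i(p,q)\le\eta p. \tag{12}$$

If the proposition fails, there is a sequence of recurrent classes with $\varepsilon\to0$ along which either $\lambda\to0$ or one MNO is always cheaper. In the first case, take $S$ from Lemma 2. In the second, let $S$ be the whole class and use Lemma 3. Pass to a subsequence on which the lowest and highest prices of $S$ satisfy $z_\varepsilon\to z$ and $t_\varepsilon\to t$, and on which the movers at these prices are fixed.

In both cases, from any state of $S$ and for a number of periods tending to infinity, each MNO $n$ earns $L_n(z)+o(1)$ when it is cheaper. It earns at most $\eta t+o(1)$ when it is dearer.

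*Step 1: Revenues are small.* Let $j$ be the mover at the trough. If $z_\varepsilon>0$, put $p=z_\varepsilon^-$. Every response $r$ to $p$ satisfies $V_j(r)\ge A_j(p)$. For $r>p$ this is Lemma 1(a), and for $r<p$ it follows from $V_j(r)\ge V_j(z_\varepsilon)$. Thus $A_j(p)\ge L_j(p)+\beta A_j(p)$, and
$$(1-\beta)V_j(z_\varepsilon)\ge L_j(z)-o(1). \tag{13}$$
This also holds if $z_\varepsilon=0$.

The other MNO has $(1-\delta)W_i(z_\varepsilon)\ge L_i(z_\varepsilon)$ by Lemma 1(b). Suppose that $L_i(z)>\eta t$. Then the expected discounted fraction of periods in which $i$ is dearer, starting from the trough, tends to zero. Hence $(1-\delta)V_j(z_\varepsilon)\le\eta t+o(1)$, and (13) gives $L_j(z)\le2\eta t$.

So at least one of $L_i(z)$ and $L_j(z)$ is at most $2\eta t$. By (12), all the revenues considered above are at most $u+o(1)$, where
$$u=2\eta(1+\eta)t.$$
Lemma 1(c) now shows that $t>0$.

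*Step 2: Punishments are small.* Let $\ell$ be the mover at the price $t_\varepsilon$. Let $V^*$ be the maximum of $V_\ell$ over its states in $S$, and let $y$ be a response at a maximizing state. Up to $o(1)$,
$$(1-\delta)V^*\le u,\qquad \delta W_\ell(y)\ge V^*-u,\qquad (1-\delta)V^*\le L_\ell(y). \tag{14}$$
The last inequality follows from $V^*\le(1+\delta)L_\ell(y)+\beta V^*+o(1)$. We claim that
$$V_\ell(q)\ge V^*-2u-o(1)\quad\text{for every listed }q. \tag{15}$$

- *If $q\ne y$*: MNO $\ell$ can post $y$, so $V_\ell(q)\ge V^*-u-o(1)$.
- *If $q=y=0$*: By (14), $V^*=o(1)$, and the claim is trivial.
- *If $q=y>0$*: Let MNO $\ell$ post $y^-$. If the competitor answers with $y$, this is worth $(1+\delta)L_\ell(y^-)+\beta V_\ell(y)$. After any other answer, it is worth at least $L_\ell(y^-)+\beta(V^*-u)-o(1)$. Since $V_\ell(y)$ is at least an average of these amounts,
$$V_\ell(y)\ge\min\Big\{\frac{L_\ell(y^-)}{1-\delta},\ L_\ell(y^-)+\beta(V^*-u)\Big\}-o(1).$$
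By (14), the first term is at least $V^*-o(1)$, and the second is at least $V^*-(\delta+\beta)u-o(1)$.

*Step 3: A price rise is profitable.* For $p<t$, inequality (15) gives
$$V^*\ge V_\ell(t_\varepsilon)\ge L_\ell(p)+\beta(V^*-2u)-o(1).$$
With (14), we obtain $L_\ell(p)\le(1+\delta+2\beta)u\le4u$.

Take $p=tp^\circ$, where $p^\circ\in(0,1)$ maximizes $\Pi$. Since $1-F$ is decreasing, $\Pi(p)\ge t\Pi^*$. By (12),
$$\Pi^*\le8\eta(1+\eta)^2\le0.968\,\Pi^*,$$
where we used $\eta\le\Pi^*/10\le1/10$. This is a contradiction. ∎

For uniform users, the hypothesis reads $k_1,k_2\ge40$. We have not optimized this constant.

## V. Role of the Regulator

Two of the remedies proposed in [1] are a limit on the number of price changes and a long interval between changes. We discuss them for symmetric monotone MPE of the uniform market.

The analysis of the first remedy in [1] uses a known last move and counts only the final revenue. Our results do not contradict it, but they show that the known date matters. Suppose instead that prices are frozen after each move with probability $1-\delta$. The expected frozen revenue is $1-\delta$ times the discounted revenue in our game, so the equilibria are the same. For $k\ge1$ and a sufficiently fine list, the MNOs follow a price-war equilibrium until the freeze, whatever its expected date.

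For the second remedy, suppose that moves alternate at intervals $T$ and revenue is discounted at rate $\rho$. Then $\delta=e^{-\rho T}$, so a longer interval lowers $\delta$. By Corollary 1, stable prices on fine lists require $k<1$ and $T\le\rho^{-1}\ln(1/k)$. Under this timing, a longer interval works against stability.

The regulator should also not expect the MNOs to welcome stable prices. The constant prices $a$ and $b$ give each MNO $L(a)=(k+1)/(k+2)^2$ per period. As $\delta\to1$, the bound in Proposition 2(ii) tends to $(1+s)/8$, and the waiting MNO receives at least $\delta$ times that bound. The ratio of the two revenues is
$$\frac{(1+s)/8}{L(a)}=\frac{(k+2)^3}{8(k+1)^2}.$$
It exceeds one exactly when $k>1+\sqrt5$, and it grows like $k/8$. For these capacities, sufficiently patient MNOs on a sufficiently fine list both prefer the price war to the regulated prices. Those prices are Pareto-optimal only among constant prices.

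## VI. Conclusions

The price war with long jumps does not require short-sighted MNOs. For identical MNOs with single-peaked revenue, on fine price lists without equal prices, we found the exact discount factor at which symmetric monotone equilibria can become stable. In the uniform market, it equals the capacity $k$. Below it, a cycling equilibrium exists even if equal prices are permitted and share the users. For large networks with equal prices excluded, every Markov perfect equilibrium cycles.

We have not determined the exact threshold for asymmetric or non-monotone equilibria at moderate capacities. Markets with three or more far-sighted MNOs, and the choice of capacity ahead of a price war, also remain open.

## References

[1] S. M. Yu and S.-L. Kim, "Game-theoretic understanding of price dynamics in mobile communication services," arXiv:1304.3875, 2013.

[2] J. Walrand, "Economic models of communication networks," in *Performance Modeling and Engineering*, Z. Liu and C. H. Xia, Eds. Springer, 2008.

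[3] F. Y. Edgeworth, "The pure theory of monopoly," in *Papers Relating to Political Economy*, vol. 1. Macmillan, 1925.

[4] I. Bos, M. A. Marini, and R. D. Saulle, "Myopic oligopoly pricing," MPRA Paper 111176, 2021.

[5] E. Maskin and J. Tirole, "A theory of dynamic oligopoly, II: Price competition, kinked demand curves, and Edgeworth cycles," *Econometrica*, vol. 56, no. 3, pp. 571–599, 1988.

[6] A. Eckert, "Retail price cycles and the presence of small firms," *International Journal of Industrial Organization*, vol. 21, no. 2, pp. 151–170, 2003.

[7] K. Wallner, "Sequential moves and tacit collusion: Reaction-function cycles in a finite pricing duopoly," *Journal of Economic Theory*, vol. 84, no. 2, pp. 251–267, 1999.

[8] M. D. Noel, "Edgeworth price cycles and focal prices: Computational dynamic Markov equilibria," *Journal of Economics & Management Strategy*, vol. 17, no. 2, pp. 345–377, 2008.

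[9] A. M. Fink, "Equilibrium in a stochastic $n$-person game," *Journal of Science of the Hiroshima University, Series A-I*, vol. 28, pp. 89–93, 1964.
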